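# Distributionally-Aware Exploration for Contextual Bandits: Quantile Regression Is Near-Optimal for Every Coherent Risk Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that makes risk-sensitive decisions for individuals must learn how the distribution of the outcome depends on their features. We study this problem in the linear quantile model, which extends the nonparametric multi-armed bandit to $d$-dimensional features. We prove that quantile regression estimates the entire conditional distribution, in Wasserstein distance, as accurately as least squares estimates its mean, up to logarithmic factors. The bound holds for adaptively chosen features and assumes no density or smoothness. We use it to generate optimistic samples for actions that have never been played. For every law-invariant coherent risk measure, the resulting algorithm attains the minimax regret up to logarithmic factors, and we give this regret by an explicit formula. For the Conditional Value at Risk (CVaR) at level $\alpha$ it is $\min\{n,d\sqrt{n/\alpha}\}$ over $n$ rounds. The algorithm also adapts to the shape of the rewards: its CVaR-regret scales with the spread of the lower tail, and is polylogarithmic in $n$ when that tail is a point mass.

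## 1 Introduction

In a contextual linear bandit, an agent is repeatedly offered a set of actions, each described by $d$ features, and observes the reward of the one it picks. The features might describe a patient together with a treatment, so the same action may never be offered twice. When the goal is expected reward, the problem is well understood. Least squares estimates the mean of an action $x$ to within about $\sqrt d\,\|x\|_{V^{-1}}$, where $V$ is the Gram matrix of past actions, and optimism then gives regret of order $d\sqrt n$ [1].

A patient who is treated once may care more about bad outcomes than about the mean. Such preferences are commonly expressed by coherent risk measures [2], of which CVaR is the best known. For $K$ arms, Tamkin et al. [3] proposed applying optimism to the samples themselves. They use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality to turn the observations of each arm into an optimistic sample, whose CVaR serves as the index. The method works for arbitrary bounded rewards. They argued that it should learn fastest when the lower tail is concentrated, and they named contextual linear bandits as the next step.

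The linear quantile model [4] is a natural setting for that step. Each quantile of the reward is linear in the features, and the distribution is otherwise free. The difficulty is that the usual theory of quantile regression needs a density bounded away from zero. Without one, a given quantile need not even be estimated consistently, as the median of a fair coin shows. Likelihood methods do not apply either, since already for $d=1$ the model contains every distribution on $[0,1]$. Is there nevertheless a distribution-free guarantee that can play the role of DKW?

We show that there is. Integrated over quantile levels, the error of quantile regression at $x$ is at most about $\sqrt d\,\|x\|_{V^{-1}}$ (Theorem 1). Thus the whole distribution is no harder to learn than its mean.

A weighted version of this bound lets us carry sample-level optimism over to contextual bandits. We obtain upper and lower bounds on the regret that match up to logarithmic factors for every law-invariant coherent risk measure, every dimension $d\ge2$ and every horizon (Theorem 2). We also prove a contextual form of the intuition in [3] about concentrated tails (Theorem 3).

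## 2 Related Work

For $K$-armed CVaR bandits, Baudry et al. [5] give asymptotically optimal algorithms, and Wang et al. [6] show that the minimax regret is $\sqrt{Kn/\alpha}$ up to logarithms. Liang and Luo [7] obtain confidence bounds for general risk measures by optimizing over balls of distributions, as our index does. These methods rely on repeated samples from each arm.

With contexts, Saux and Maillard [8] treat risk measures that minimize a strongly convex loss, which excludes CVaR [9]. The recent work [10] optimizes a conditional quantile in a sparse linear model. Dey et al. [11] study prospect-theoretic objectives. When the noise is unknown, they require densities bounded above and below, from a class of controlled complexity. Zhang et al. [12] prove self-normalized bounds for distribution functions that are linear combinations of known ones. In our model the distribution has no known components.

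Outside bandits, rates for the quantile regression process [13] and for expected shortfall regression [14] assume a lower bound on the conditional density. Steinwart and Christmann [15] use a weaker condition on the mass near the quantile. Chernozhukov et al. [16] build finite-sample confidence sets from the fact that the quantile regression score has a known distribution, a fact we also use. We know of no earlier density-free bound of the form of Theorem 1, and of no earlier minimax regret characterization for this model.

Our proofs use several known tools: Knight's decomposition of the pinball loss [17], the Rademacher–Menshov dyadic decomposition, Pinelis's argument for vector martingales [19], and the hypercube lower bound for linear bandits [21, Chapter 24]. Lemma A.2(b) adapts to non-monotone fits the known link between integrated pinball loss and the squared $L^2$ distance of distribution functions [18]. Our weights follow the variance-and-uncertainty weighting of Zhou and Gu [20].

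## 3 Background and Notation

We describe a distribution on $[0,1]$ by a nondecreasing quantile function $Q:(0,1)\to[0,1]$. Then $\mathrm{CVaR}_\alpha(Q)=\frac1\alpha\int_0^\alpha Q(u)\,du$. With the sign chosen so that larger is better, the law-invariant coherent risk measures are exactly the functionals [22, 23]

$$\rho(Q)=\inf_{\varphi\in\Phi}\int_0^1\varphi(u)Q(u)\,du,$$

where $\Phi$ is a nonempty set of nonincreasing probability densities on $(0,1)$. We call such a $\rho$ *coherent*, and define

$$g(p)=\sup_{\varphi\in\Phi}\int_0^p\varphi(u)\,du .$$

This is the drop in $\rho$ when a sure reward of 1 is replaced by 0 with probability $p$.

Actions lie in a set $\mathcal X\subseteq\{x\in\mathbb R^d:\|x\|_2\le B\}$, with $B\ge2$. In the *linear quantile model* there is an unknown measurable $\theta^*:(0,1)\to[-1,1]^d$ such that

$$Q_x(u)=\langle\theta^*(u),x\rangle$$

is nondecreasing in $u$ and takes values in $[0,1]$ for every $x\in\mathcal X$. Any other bound on $\theta^*$ can be absorbed into $B$, which enters only through logarithms. Taking $\mathcal X$ to be the standard basis gives the $K$-armed bandit with arbitrary rewards in $[0,1]$. The model also covers linear covariate effects with a separate unknown noise distribution for each treatment, and linear location-scale models with unknown noise.

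In round $t=1,\dots,n$, a finite nonempty set $\mathcal A_t\subseteq\mathcal X$ is offered, which may depend on the past. The agent picks $x_t\in\mathcal A_t$ and observes $Y_t=Q_{x_t}(U_t)$. The unobserved variable $U_t$ is uniform on $(0,1)$ and independent of $x_t$ and everything before it. The regret is

$$R_n=\sum_{t=1}^n\Big(\max_{x\in\mathcal A_t}\rho(Q_x)-\rho(Q_{x_t})\Big).$$

We assume $n\ge4$, fix $\delta\in(0,1)$, and set

$$J=\lceil\log_2n\rceil,\qquad M=2^J,\qquad L=6\ln(ndB/\delta),\qquad \beta=17\sqrt d\,L^2 .$$

We write $\|x\|_A^2=x^\top Ax$, and $\tilde O$ hides powers of $L$. The pinball loss at level $u$ is $\ell_u(r)=ur+(-r)^+$.

## 4 Algorithm

Our algorithm, QR-UCB, fits a set of samples for each action by quantile regression. It then moves these samples as favorably as the data allow and evaluates $\rho$ on the result.

Split $(0,1)$ into $M$ equal *cells*. Each observation $s$ carries a *window* $[a_s,b_s]\subseteq[0,1]$ and a *weight* $w_s>0$. Let $[y]_s$ be the point of the window nearest to $y$. On the cell with midpoint $\bar u$, let $\hat\theta_t(u)$ be one solution of the linear program

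$$\min_{\theta\in[-1,1]^d}\ \sum_{s=1}^t w_s\,\ell_{\bar u}\big([Y_s]_s-\langle\theta,x_s\rangle\big)\quad\text{subject to}\quad a_s\le\langle\theta,x_s\rangle\le b_s\ \text{ for all } s\le t. \tag{1}$$

With windows $[0,1]$ and unit weights, this is ordinary quantile regression with range constraints. We state its guarantee first. All proofs are in Appendix A.

**Theorem 1.** *Use windows $[0,1]$ and unit weights, and let $V_t=\mathrm{Id}+\sum_{s\le t}x_sx_s^\top$. However the actions are chosen, with probability at least $1-\delta$, for all $t\le n$ and all $x\in\mathbb R^d$,*

$$\int_0^1\big|\langle\hat\theta_t(u)-\theta^*(u),x\rangle\big|\,du\le\beta\,\|x\|_{V_t^{-1}},$$

*and moreover*

$$\sum_{s=1}^t\Big(\int_0^1\big|\langle\hat\theta_t(u)-\theta^*(u),x_s\rangle\big|\,du\Big)^2\le\beta^2 .$$

For $x\in\mathcal X$, the integral bounds the 1-Wasserstein distance between the fitted and true reward distributions. The second inequality therefore gives mean squared Wasserstein error $\tilde O(d/t)$ on the observed actions, although the parameter $\theta^*$ is infinite-dimensional.

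The proof has three steps. First, the pinball loss may have no curvature at a given level, but its integral over levels always controls the squared Wasserstein error. Second, different actions may be hard at different levels, so the integration must be done action by action. We arrange this by distributing the noise among the past actions through the least-squares hat matrix. Third, a regression analogue of DKW bounds the share of each action at its own worst level.

Risk measures need more accuracy in the tails. We cut $(0,1)$ at the points $2^{-j}$ and $1-2^{-j}$, for $j=1,\dots,J$, into *blocks* $I_1,\dots,I_{2J}$, ordered from left to right. Block $k$ has length $p_k$ and keeps its own windows and weights. Write $\|f\|_k=\frac1{p_k}\int_{I_k}|f|$. Let $\mathcal S$ be the set of quantile functions that are constant on cells, that is, of sorted lists of $M$ samples in $[0,1]$.

**Algorithm 1: QR-UCB**

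**Input:** objective $\rho$, horizon $n$, feature bound $B$, confidence level $\delta$.

Set $V^{(k)}\leftarrow\mathrm{Id}$ for every block $k$. For $t=1,\dots,n$:

1. On each block, compute $\hat\theta_{t-1}$ from (1), using the windows and weights of that block.
2. For each $x\in\mathcal A_t$, let $\hat Q_x(u)$ be $\langle\hat\theta_{t-1}(u),x\rangle$ clipped to $[0,1]$. Set
$$r_k(x)=\min\Big\{1,\ \beta\|x\|_{(V^{(k)})^{-1}}/\sqrt{p_k}\Big\},$$
$$\mathrm{UCB}(x)=\sup\big\{\rho(Q):Q\in\mathcal S,\ \|Q-\hat Q_x\|_k\le r_k(x)\text{ for all }k\big\}.$$
3. Choose $x_t\in\arg\max_{x\in\mathcal A_t}\mathrm{UCB}(x)$. Let $\hat\mu_k$ be the mean of $\hat Q_{x_t}$ on $I_k$, and let $r_{t,k}=r_k(x_t)$. Put $\hat\mu_0=0$, $\hat\mu_{2J+1}=1$ and $r_{t,0}=r_{t,2J+1}=0$.
4. For each block $k$, set
$$a_{t,k}=\max\{0,\hat\mu_{k-1}-r_{t,k-1}\},\qquad b_{t,k}=\min\{1,\hat\mu_{k+1}+r_{t,k+1}\},$$
$$1/w_{t,k}=\max\Big\{b_{t,k}-a_{t,k},\ 1/n,\ \|x_t\|_{(V^{(k)})^{-1}}/\sqrt{p_k}\Big\},$$
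and then update $V^{(k)}\leftarrow V^{(k)}+w_{t,k}^2x_tx_t^\top$.
5. Play $x_t$ and observe $Y_t$.

Ties are broken by a fixed measurable rule. An infeasible program returns 0, and an empty window is replaced by $[0,1]$. Neither case occurs on the event used in our analysis. Each round needs $M\le2n$ linear programs, plus one optimization over a polytope for each action. The latter is a linear program for CVaR and a concave maximization for any coherent $\rho$.

**Theorem 2.** *Let $\rho$ be coherent, and define*

$$\mathcal M_\rho(n,d)=\sup_{0<p\le1}\ g(p)\,\min\Big\{n,\ d\sqrt{n/p}\Big\}.$$

*(a) On every instance, QR-UCB has $R_n\le35L^{7/2}\mathcal M_\rho(n,d)$ with probability at least $1-\delta$.*

*(b) If $d\ge2$, then for every algorithm there is an instance with a fixed action set on which $\mathbb E R_n\ge10^{-3}\mathcal M_\rho(n,d)$.*

Taking $\delta=1/n$ shows that the minimax expected regret is $\mathcal M_\rho(n,d)$ up to logarithmic factors, with no burn-in period. The formula has a direct reading. A bad event of probability $p$ is seen about $np$ times, so its severity can be learned across actions to accuracy $d/\sqrt{np}$. The objective gives that error weight $g(p)$, and the worst $p$ determines the regret.

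## 5 Comparison with Shape-Agnostic Bonuses

Theorem 1 already yields a simpler algorithm, which adds $\beta\|x\|_{V_{t-1}^{-1}}/\alpha$ to the CVaR of the fitted distribution. The standard analysis [1] bounds its regret by $\tilde O(d\sqrt n/\alpha)$. This bonus depends only on which actions were played, so it is the same whether the rewards are noisy or constant.

QR-UCB differs in two ways. The blocks exploit the smaller sampling noise at extreme levels, which improves $1/\alpha$ to $1/\sqrt\alpha$. The windows exploit the shape of each distribution. By monotonicity, the quantiles in one block lie between the means of the two neighboring blocks. When those means are close, the window is narrow and the observation receives a large weight.

To state the effect, let $\alpha<1/4$ and measure the spread of the lower tail in round $t$ by

$$\sigma_t^2=\frac1{4\alpha}\int_0^{4\alpha}\big(Q_{x_t}(4\alpha)-Q_{x_t}(u)\big)^2du\ \le1 .$$

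**Theorem 3.** *For $\rho=\mathrm{CVaR}_\alpha$ with $\alpha<1/4$, with probability at least $1-\delta$, QR-UCB satisfies*

$$R_n\le68\,dL^3\sqrt{\frac1\alpha\sum_{t=1}^n\sigma_t^2}\;+\;\frac{2601\,d^2L^6}{\alpha}.$$

The algorithm is not given the $\sigma_t$, and the distribution above level $4\alpha$ does not enter the bound. If each $Q_x$ is constant on $(0,4\alpha]$, at a value that may depend on $x$, the regret is $\tilde O(d^2/\alpha)$.

The first term cannot be improved beyond logarithms. Multiplying the rewards in Theorem 2(b) by $\sigma\in(0,1]$ gives instances with all $\sigma_t\le\sigma$ that force expected regret $10^{-3}\sigma\min\{n,d\sqrt{n/\alpha}\}$. We do not claim that the second term is optimal.

## 6 Examples

### 6.1 Coherent Risk Measures

For $n\ge d^2$, Theorem 2 gives the following minimax rates, up to logarithms.

| Objective | $g(p)$ | Regret |
|---|---|---|
| Mean | $p$ | $d\sqrt n$ |
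| $\mathrm{CVaR}_\alpha$ | $\min\{1,p/\alpha\}$ | $\min\{n,d\sqrt{n/\alpha}\}$ |
| Expectile at level $\tau\le1/2$ | $\frac{(1-\tau)p}{(1-\tau)p+\tau(1-p)}$ | $\min\{n,d\sqrt{n/\tau}\}$ |
| $\varphi(u)=\tau u^{\tau-1}$, $1/2\le\tau\le1$ | $p^\tau$ | $d\sqrt n$ |
| $\varphi(u)=\tau u^{\tau-1}$, $0<\tau<1/2$ | $p^\tau$ | $d^{2\tau}n^{1-\tau}$ |

The value $\rho(Q_x)$ need not be linear in $x$. For expectiles it generally is not.

### 6.2 Other Objectives

The upper bound does not require coherence. Consider a rank-dependent utility $\rho(Q)=\int_0^1\psi(Q(u))\varphi(u)\,du$, where $\psi$ is 1-Lipschitz and $0\le\varphi(u)\le C/\sqrt{\min\{u,1-u\}}$. Theorem A.7 applies with $\gamma_k=2C\sqrt{p_k}$ and gives $R_n\le70CL^{7/2}d\sqrt n$. This includes Lipschitz expected utilities, and the probability weighting of Tversky and Kahneman [24] with exponent in $[1/2,1]$.

## 7 Conclusion

Quantile regression supplies a distribution-free confidence bound that takes the place of DKW in contextual linear bandits. With it, optimism at the level of samples is near-minimax for every coherent risk measure and adapts to the spread of the lower tail. Our results assume a well-specified model, and we have neither optimized the logarithms nor evaluated the algorithm empirically. The lower bound uses $2^{d-1}$ actions, and the best dependence on $d$ for small action sets remains open.

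# Appendices

## A Proofs for the linear quantile setting

Put $\delta'=\delta/(4J)$. The definition of $L$ gives

$$L\ge8,\qquad J+1\le L/2,\qquad \ln(2/\delta')\le L/3 .$$

A quantity with index $s$ is *predictable* if it is determined before $U_s$ is drawn. We use Ville's inequality: a nonnegative supermartingale that starts at 1 stays below $1/\delta'$ at all times with probability at least $1-\delta'$.

Through Theorem A.5, fix an interval $I\subseteq(0,1)$ that is a union of cells, with left endpoint $c$ and length $p$ satisfying $c(1-c)\le2p$. Every block qualifies, and so does $(0,1)$. Fix predictable windows $[a_s,b_s]\subseteq[0,1]$ and weights $w_s$. Put $z_s=w_sx_s$ for $s\ge1$, let $z_{1-d},\dots,z_0$ be the standard basis, and set $V_t=\sum_{s=1-d}^tz_sz_s^\top$. We assume that, for $s\ge1$,

$$0<w_s\le n,\qquad w_s(b_s-a_s)\le1,\qquad \|z_s\|^2_{V_s^{-1}}\le p. \tag{2}$$

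**Lemma A.1** (Elliptical potential [1])**.** $\sum_{t=1}^n\|z_t\|^2_{V_t^{-1}}\le\sum_{t=1}^n\min\{1,\|z_t\|^2_{V_{t-1}^{-1}}\}\le dL$.

*Proof.* Let $y_t=\|z_t\|^2_{V_{t-1}^{-1}}$. Then $\|z_t\|^2_{V_t^{-1}}=y_t/(1+y_t)\le\min\{1,y_t\}\le2\ln(1+y_t)$, and $\prod_t(1+y_t)=\det V_n$. Each eigenvalue of $V_n$ is at most $1+n^3B^2\le(nB)^3$. □

**Lemma A.2** (Curvature without a density)**.** *Let $G:(0,1)\to[0,1]$ be nondecreasing, let $U$ be uniform, and let $Y=G(U)$. For $y\in[0,1]$ define*

$$h(u,y)=(y-Y)^+\mathbf 1\{U>u\}+(Y-y)^+\mathbf 1\{U\le u\},\qquad \bar h(u,y)=\mathbb E\,h(u,y).$$

*(a) $\ell_u(Y-y)-\ell_u(Y-G(u))=(\mathbf 1\{U\le u\}-u)(y-G(u))+h(u,y)$.*

*(b) Every measurable $q:I\to[0,1]$ satisfies $\big(\int_I|q-G|\big)^2\le8\int_I\bar h(u,q(u))\,du$.*

*Proof.* We have $\ell_u(Y-y)=(\mathbf 1\{U\le u\}-u)(y-Y)+h(u,y)$. Monotonicity of $G$ gives $h(u,G(u))=0$, and (a) follows by subtraction.

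For (b), extend $G$ by 0 on $(-\infty,0]$ and by 1 on $[1,\infty)$. For every $\epsilon>0$,

$$\bar h(u,y)=\int_u^1(y-G(r))^+dr+\int_0^u(G(r)-y)^+dr\ \ge\ \epsilon\big(y-G(u+\epsilon)\big)^++\epsilon\big(G(u-\epsilon)-y\big)^+ .$$

If $u\pm\epsilon$ lies outside $(0,1)$, the corresponding term on the right is zero, so the inequality still holds. Hence

$$|y-G(u)|\le\bar h(u,y)/\epsilon+G(u+\epsilon)-G(u-\epsilon).$$

The difference $G(u+\epsilon)-G(u-\epsilon)$ is nonnegative and integrates to $2\epsilon$ over $\mathbb R$. So $\int_I|q-G|\le\epsilon^{-1}\int_I\bar h(u,q(u))\,du+2\epsilon$. Minimizing over $\epsilon$ gives (b). □

Define the score process and a grid on $I$ by

$$S_t(u)=\sum_{s=1}^t(\mathbf 1\{U_s\le u\}-u)\,z_s,\qquad \mathcal G=\{c+jp/M:0\le j<M\}.$$

**Lemma A.3** (A DKW inequality for regression)**.** *With probability at least $1-\delta'$, for all $t\le n$,*

$$\sum_{s=1-d}^t\ \max_{u\in\mathcal G}\big(z_s^\top V_t^{-1}S_t(u)\big)^2\le pdL^4 .$$

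The maximum is inside the sum. For $K$ arms, the left side is essentially the sum over arms of the number of pulls times the squared Kolmogorov–Smirnov statistic.

*Proof.* Let $\mathcal D$ consist of $(0,c]$ and the dyadic subintervals of $I$ of lengths $p/2,\dots,p/2^J$. Let $\eta_s=(\mathbf 1\{U_s\in A\}-|A|)_{A\in\mathcal D}$. Given the past, $\eta_s$ has mean zero, and

$$\|\eta_s\|^2\le1+2J\le L,\qquad \mathbb E\|\eta_s\|^2\le c(1-c)+Jp\le pL .$$

Put $Z_t=\sum_{s=1}^tz_s\eta_s^\top$. For $u\in\mathcal G$, the interval $(0,u]$ is a disjoint union of at most $J+1$ members of $\mathcal D$. So $S_t(u)$ is a sum of at most $J+1$ columns of $Z_t$. By Cauchy–Schwarz, the left side of the lemma is at most

$$(J+1)\sum_{s=1-d}^t\|Z_t^\top V_t^{-1}z_s\|^2=(J+1)\,\|V_t^{-1/2}Z_t\|_F^2. \tag{3}$$

To bound this norm we follow [19]. Let $\lambda=(pdL)^{-1/2}$ and $\Psi(X)=\cosh(\lambda\|X\|_F)$. The Hessian of $\Psi$ at $X$ has eigenvalues at most $\lambda^2\Psi(X)$. Also $\Psi(X+\tau N)\le e^\tau\Psi(X)$ for $\tau\ge0$ whenever $\lambda\|N\|_F\le1$. Since $\int_0^1(1-\tau)e^\tau d\tau<1$, Taylor's formula gives, for any such random $N$ with mean zero,

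$$\mathbb E\Psi(X+N)\le\Psi(X)\exp\big(\lambda^2\,\mathbb E\|N\|_F^2\big).$$

Apply this conditionally, with $X=V_t^{-1/2}Z_{t-1}$ and $N=V_t^{-1/2}z_t\eta_t^\top$. The matrix $V_t$ is predictable, and $V_t\succeq V_{t-1}$ gives $\|X\|_F\le\|V_{t-1}^{-1/2}Z_{t-1}\|_F$. By (2), $\|N\|_F^2\le pL\le\lambda^{-2}$. Moreover $\lambda^2\mathbb E\|N\|_F^2\le\|z_t\|^2_{V_t^{-1}}/d$. Therefore

$$\Psi(V_t^{-1/2}Z_t)\exp\Big(-\frac1d\sum_{s=1}^t\|z_s\|^2_{V_s^{-1}}\Big)$$

is a supermartingale that starts at 1. Use Ville's inequality, Lemma A.1 and $\cosh y\ge e^y/2$. With probability at least $1-\delta'$, for all $t\le n$,

$$\lambda\|V_t^{-1/2}Z_t\|_F\le L+\ln(2/\delta')\le4L/3 .$$

Then (3) is at most $\frac L2\cdot\frac{16}9\,pdL^3\le pdL^4$. □

We now rescale each window by defining

$$G_s(u)=w_s\big([Q_{x_s}(u)]_s-a_s\big),\qquad f_s(\theta)=w_s\big([\langle\theta,x_s\rangle]_s-a_s\big).$$

Both functions are predictable and take values in $[0,1]$, and $G_s$ is nondecreasing. Let $h_s$ and $\bar h_s$ be the functions of Lemma A.2 for $G_s$ and $U_s$, where the expectation is over $U_s$ alone.

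**Lemma A.4** (Observed and expected curvature)**.** *With probability at least $1-\delta'$, for all $t\le n$ and all measurable $\theta:I\to[-1,1]^d$,*

$$\int_I\sum_{s=1}^t\big(\tfrac12\bar h_s-h_s\big)\big(u,f_s(\theta(u))\big)\,du\le pdL .$$

*Proof.* For fixed $u$ and $\theta$, let $A_t(u,\theta)=\sum_{s=1}^t(\frac12\bar h_s-h_s)(u,f_s(\theta))$. We have $h_s\in[0,1]$, and $e^{-y}\le1-y/2$ on $[0,1]$. Hence $e^{A_t(u,\theta)}$ is a supermartingale.

Let $\mathcal N$ be a grid of $\lceil n^2B\sqrt d\rceil^d$ points that covers $[-1,1]^d$ to Euclidean accuracy $1/(n^2B)$. Then $\ln|\mathcal N|\le dL/3$. The average of $e^{A_t(u,\theta)}$ over $u\in I$ and $\theta\in\mathcal N$ is a supermartingale that starts at 1. By Jensen's and Ville's inequalities, with probability at least $1-\delta'$, for all $t$,

$$\frac1p\int_I\max_{\theta\in\mathcal N}A_t(u,\theta)\,du\le\ln\Big(\frac1p\int_I\sum_{\theta\in\mathcal N}e^{A_t(u,\theta)}du\Big)\le\ln\frac{|\mathcal N|}{\delta'}\le\frac{2dL}3 .$$

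The functions $h_s$ and $\bar h_s$ are 1-Lipschitz in $y$, and $f_s$ is $nB$-Lipschitz. So rounding $\theta(u)$ to $\mathcal N$ changes $A_t$ by at most $3/2\le dL/3$. □

Call the window of round $s$ *valid* if it contains $Q_{x_s}(u)$ for all $u\in I$.

**Theorem A.5** (Confidence bound)**.** *Assume (2). With probability at least $1-2\delta'$, the following holds for every $0\le t\le n$ such that the first $t$ windows are valid. With $v(u)=\hat\theta_t(u)-\theta^*(u)$,*

$$\sum_{s=1}^t\Big(\int_I|\langle v(u),z_s\rangle|\,du\Big)^2\le\beta^2p,\qquad \int_I|\langle v(u),x\rangle|\,du\le\beta\sqrt p\,\|x\|_{V_t^{-1}}\quad\text{for all }x\in\mathbb R^d .$$

*Proof.* Work on the events of Lemmas A.3 and A.4, and fix such a $t$. Define

$$W_s=\int_I|\langle v(u),z_s\rangle|\,du,\qquad E^2=\sum_{s=1-d}^tW_s^2 .$$

For $s\ge1$, let $q_s(u)=f_s(\hat\theta_t(u))$. By validity, $\theta^*(u)$ is feasible in (1) for every $u\in I$. Thus $f_s(\theta^*(u))=G_s(u)$ and $q_s(u)-G_s(u)=\langle v(u),z_s\rangle\in[-1,1]$.

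On the feasible set, the objective of (1) equals $\sum_{s=1}^t\ell_{\bar u}(G_s(U_s)-f_s(\theta))$. Replacing $\bar u$ by $u$ changes the difference between two objective values by at most $n|u-\bar u|\le1$. Optimality of $\hat\theta_t(u)$ and Lemma A.2(a) therefore give

$$\sum_{s=1}^th_s(u,q_s(u))\le1-\langle S_t(u),v(u)\rangle. \tag{4}$$

Let $u^-$ be the largest point of $\mathcal G$ below $u$. Then

$$\int_I|\langle S_t(u)-S_t(u^-),v(u)\rangle|\,du\le\sum_{s=1}^t\int_I\Big(\mathbf 1\{u^-<U_s\le u\}+\frac pM\Big)du\le\frac{2np}M\le2p .$$

Since $V_t=\sum_{s=1-d}^tz_sz_s^\top$, every $y\in\mathbb R^d$ satisfies

$$\langle y,v(u)\rangle=\sum_{s=1-d}^t\big(z_s^\top V_t^{-1}y\big)\,\langle v(u),z_s\rangle. \tag{5}$$

Take $y=S_t(u^-)$ and integrate. By Cauchy–Schwarz and Lemma A.3,

$$\int_I|\langle S_t(u^-),v(u)\rangle|\,du\le\sum_{s=1-d}^tW_s\max_{u\in\mathcal G}|z_s^\top V_t^{-1}S_t(u)|\le\sqrt{pd}\,L^2E .$$

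So the integral over $I$ of the left side of (4) is at most $3p+\sqrt{pd}\,L^2E$.

For $s\le0$ we have $W_s\le2p$. For $s\ge1$ we apply Lemma A.2(b) and then Lemma A.4. This gives

$$\begin{aligned}E^2&\le4dp^2+8\int_I\sum_{s=1}^t\bar h_s(u,q_s(u))\,du\\&\le4dp^2+16\big(pdL+3p+\sqrt{pd}\,L^2E\big)\ \le\ 23pdL+16\sqrt{pd}\,L^2E .\end{aligned}$$

Hence $E\le16\sqrt{pd}\,L^2+\sqrt{23pdL}\le\beta\sqrt p$, which proves the first claim.

For the second, take $y=x$ in (5), integrate the absolute value, and apply Cauchy–Schwarz with $\sum_{s=1-d}^t(z_s^\top V_t^{-1}x)^2=\|x\|^2_{V_t^{-1}}$. □

*Proof of Theorem 1.* Take $I=(0,1)$, so that $p=1$. Windows $[0,1]$ are always valid, and with unit weights they satisfy (2). Apply Theorem A.5. □

### A.1 Regret of QR-UCB

Let $D=\beta^2dL=289d^2L^5$. Let $\mu_{t,k}$ be the mean of $Q_{x_t}$ on $I_k$, with $\mu_{t,0}=0$ and $\mu_{t,2J+1}=1$. Put $\Delta_{t,k}=\mu_{t,k+1}-\mu_{t,k-1}\ge0$.

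**Lemma A.6** (Validity and size of the radii)**.** *With probability at least $1-\delta$, we have $\|Q_x-\hat Q_x\|_k\le r_k(x)$ for all rounds $t$, all $x\in\mathcal A_t$ and all $k$. On the same event, for all $k$,*

$$\sum_{t=1}^nr_{t,k}\le\min\Big\{n,\ \sqrt{\frac{nD}{p_k}},\ \sqrt{\frac D{p_k}\sum_{t=1}^n\Delta_{t,k}^2}+\frac{8D}{p_k}\Big\}.$$

*Proof.* The windows and weights of each block are predictable and satisfy (2). So the conclusion of Theorem A.5 holds for all $2J$ blocks with probability at least $1-\delta$. We argue by induction on this event.

Suppose all windows before round $t$ are valid, which is vacuous for $t=1$. Theorem A.5 gives $\|Q_x-\hat Q_x\|_k\le r_k(x)$ in round $t$, since clipping to $[0,1]$ cannot increase the error. In particular $|\hat\mu_k-\mu_{t,k}|\le r_{t,k}$. For $u\in I_k$, monotonicity now gives

$$a_{t,k}\le\mu_{t,k-1}\le Q_{x_t}(u)\le\mu_{t,k+1}\le b_{t,k}.$$

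So the windows of round $t$ are valid, which completes the induction. We also obtain

$$b_{t,k}-a_{t,k}\le\Delta_{t,k}+2r_{t,k-1}+2r_{t,k+1}.$$

Let $\varepsilon_{t,k}=\beta w_{t,k}\|x_t\|_{(V^{(k)})^{-1}}/\sqrt{p_k}$, with $V^{(k)}$ taken before its update in round $t$. Set $\varepsilon_{t,0}=\varepsilon_{t,2J+1}=0$. Then $r_{t,k}=\min\{1,\varepsilon_{t,k}/w_{t,k}\}$. The weights ensure $w_{t,k}^2\|x_t\|^2_{(V^{(k)})^{-1}}\le p_k\le1$, so Lemma A.1 gives $\sum_t\varepsilon_{t,k}^2\le D/p_k$.

If the third term attains the maximum that defines $1/w_{t,k}$, then $\varepsilon_{t,k}=\beta\ge1\ge r_{t,k}$. Otherwise $1/w_{t,k}\le\min\{1,\ b_{t,k}-a_{t,k}+1/n\}$. In both cases $r_{t,k}\le\varepsilon_{t,k}$, and Cauchy–Schwarz gives $\sum_tr_{t,k}\le\sqrt{nD/p_k}$. In both cases we also have

$$r_{t,k}\le\varepsilon_{t,k}\big(\Delta_{t,k}+2\varepsilon_{t,k-1}+2\varepsilon_{t,k+1}+1/n\big)+\varepsilon_{t,k}^2 .$$

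Sum over $t$ and apply Cauchy–Schwarz to each product. Neighboring blocks differ in length by a factor of at most 2. Hence the terms without $\Delta_{t,k}$ contribute at most $(4\sqrt2+2)D/p_k\le8D/p_k$. □

**Theorem A.7** (QR-UCB regret bound)**.** *Let $\rho$ be any objective for which there are $\gamma_1,\dots,\gamma_{2J}\ge0$ such that, for all quantile functions $Q$ and $Q'$,*

$$|\rho(Q)-\rho(Q')|\le\gamma_1+\gamma_{2J}+\sum_{k=2}^{2J-1}\gamma_k\|Q-Q'\|_k. \tag{6}$$

*Then, on the event of Lemma A.6,*

$$R_n\le35L^{5/2}\sum_{k=1}^{2J}\gamma_k\min\Big\{n,\ d\sqrt{n/p_k}\Big\}.$$

*Proof.* Let $x^*$ be optimal in round $t$. Let $\bar Q\in\mathcal S$ be obtained by averaging $Q_{x^*}$ over each cell. The oscillations of $Q_{x^*}$ on the cells sum to at most 1, so $\|\bar Q-Q_{x^*}\|_k\le1/(Mp_k)$.

Since $\hat Q_{x^*}$ is constant on cells, Jensen's inequality gives $\|\bar Q-\hat Q_{x^*}\|_k\le r_k(x^*)$. Thus $\rho(\bar Q)\le\mathrm{UCB}(x^*)\le\mathrm{UCB}(x_t)$. The same argument shows that the set defining $\mathrm{UCB}(x_t)$ is nonempty. Every $Q$ in that set satisfies $\|Q-Q_{x_t}\|_k\le2r_{t,k}$.

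Apply (6) to the pairs $(Q_{x^*},\bar Q)$ and $(Q,Q_{x_t})$, and sum over $t$:

$$R_n\le2n(\gamma_1+\gamma_{2J})+\sum_{k=2}^{2J-1}\gamma_k\Big(\frac n{Mp_k}+2\sum_{t=1}^nr_{t,k}\Big). \tag{7}$$

Let $m_k=\min\{n,d\sqrt{n/p_k}\}$. The two end blocks have $p_k=1/M\le1/n$, so $m_k=n$ for them. For the others, $n/(Mp_k)\le\min\{n,1/p_k\}\le m_k$, and Lemma A.6 gives $\sum_tr_{t,k}\le17L^{5/2}m_k$. □

*Proof of Theorem 2(a).* We have $|\rho(Q)-\rho(Q')|\le\sup_{\varphi\in\Phi}\int\varphi\,|Q-Q'|$. Each $\varphi$ is nonincreasing, so its mass on an end block is at most $g(p_k)$. Every other block lies to the right of the point $p_k$, so on it $\varphi\le p_k^{-1}\int_0^{p_k}\varphi\le g(p_k)/p_k$. Thus (6) holds with $\gamma_k=g(p_k)$. The sum in Theorem A.7 has $2J\le L$ terms, each at most $\mathcal M_\rho(n,d)$. □

*Proof of Theorem 3.* For CVaR, (6) holds with $\gamma_k=p_k/\alpha$ for the blocks that meet $(0,\alpha)$, and $\gamma_k=0$ for the rest. Let $\mathcal K$ be the set of indices $k\ge2$ of the former blocks.

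For $k\in\mathcal K$ we have $I_k=(p_k,2p_k]$ with $p_k<\alpha<1/4$. So $I_{k+1}=(2p_k,4p_k]$, and $\mu_{t,k+1}\le Q_{x_t}(4\alpha)$. By Jensen's inequality and $p_k\le2p_{k-1}$,

$$\sum_{k\in\mathcal K}p_k\Delta_{t,k}^2\le2\sum_{k\in\mathcal K}\int_{I_{k-1}}\big(Q_{x_t}(4\alpha)-Q_{x_t}(u)\big)^2du\le8\alpha\sigma_t^2 .$$

Insert the last bound of Lemma A.6 into (7). Then apply Cauchy–Schwarz over the $|\mathcal K|\le L/2$ blocks:

$$R_n\le\frac2\alpha+\frac1\alpha\sum_{k\in\mathcal K}\Big(1+16D+2\sqrt{D\sum_tp_k\Delta_{t,k}^2}\Big)\le\frac{9DL}\alpha+4\sqrt{\frac{DL}\alpha\sum_t\sigma_t^2}.$$

Substituting $D=289d^2L^5$ gives the claim. □

### A.2 Lower Bound

*Proof of Theorem 2(b).* Fix $p\in(0,1]$. Let $m=d-1$ and $\kappa=\min\{1/4,\ m/(51\sqrt{np})\}$. Let $f(y)=8\sin^2(4\pi y)$ on $[1/4,1/2]$, and $f=0$ elsewhere. This is a probability density, and $\sqrt f$ is absolutely continuous with $\int((\sqrt f)')^2=16\pi^2$. Let $H$ be its quantile function.

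The actions are $x=(1,\nu/m)$ with $\nu\in\{\pm1\}^m$, so $\|x\|_2\le B$. For $\omega\in\{\pm1\}^m$, define an instance by

$$\theta^*(u)=\begin{cases}(H(u/p),\ \kappa\omega),&u\le p,\\ (1,\ 0),&u>p.\end{cases}$$

Action $\nu$ has shift $s=\kappa\langle\omega,\nu\rangle/m\in[-1/4,1/4]$. Its reward distribution $P_s$ has density $pf(\cdot-s)$ on $[0,3/4]$ and an atom of mass $1-p$ at 1. These instances belong to the model.

We first bound the cost of a wrong sign. Define

$$\Lambda(s)=1-\rho(P_s)=\sup_{\varphi\in\Phi}\int_0^p\varphi(u)\big(1-H(u/p)-s\big)\,du .$$

The factor $1-H-s$ lies in $[1/4,1]$. So $\Lambda(s)\ge g(p)/4$, and for $s\le s'$ we have $1-H-s'\le(1-(s'-s))(1-H-s)$. Hence

$$\rho(P_{s'})-\rho(P_s)\ge(s'-s)\Lambda(s)\ge(s'-s)\,g(p)/4 .$$

The best action is $\nu=\omega$, and an action with $j$ wrong signs has regret at least $j\kappa g(p)/(2m)$.

Next we show that wrong signs are frequent. The Hellinger affinity $\int\sqrt{dP_s\,dP_{s'}}$ equals

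$$1-\frac p2\int\Big(\sqrt{f(y-s)}-\sqrt{f(y-s')}\Big)^2dy\ \ge\ 1-8\pi^2p(s-s')^2 .$$

Suppose $\omega$ and $\omega'$ differ only in coordinate $i$. For every action, the two shifts differ by $2\kappa/m$. The algorithm uses the same rule in both instances, so by induction on the rounds the affinity $A$ of the two histories satisfies

$$A\ge\big(1-32\pi^2p\kappa^2/m^2\big)^n\ge1-32\pi^2/51^2\ge7/8 .$$

Their total variation distance is at most $\sqrt{1-A^2}\le1/2$. In each round, the probabilities of a wrong $i$th sign under $\omega$ and $\omega'$ therefore sum to at least $1/2$.

Averaged over $\omega$, the algorithm chooses at least $m/4$ wrong signs per round in expectation. Since $m\ge d/2$, some instance has

$$\mathbb ER_n\ge\frac{n\kappa\,g(p)}8\ge\frac{g(p)}{816}\min\Big\{n,\ d\sqrt{n/p}\Big\}.$$

Finally, choose $p$ with $g(p)\min\{n,d\sqrt{n/p}\}\ge0.9\,\mathcal M_\rho(n,d)$. □
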